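# A Short Analysis of Cautiously Optimistic Policy Optimization and Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** COPOE, due to Zanette, Cheng and Agarwal (2021), is a policy optimization method that explores, tolerates misspecification measured by the transfer error, and needs $\widetilde O(d^3/((1-\gamma)^{13}\epsilon^3))$ samples. Its analysis takes about thirty lemmas. We prove the same guarantee, for the same algorithm, from four lemmas with short and elementary proofs. The argument uses no auxiliary MDP, no matrix concentration, no perturbation theory for least squares and no imported regression theorem. As a by-product, the exponent 13 drops to 11 for $\epsilon\le 1$.

## 1 Introduction

Guarantees for reinforcement learning with linear features usually require the linear model to be accurate everywhere. Policy optimization with a Monte Carlo critic can ask for less: the best linear critic need only be accurate on average along one comparator policy. This average is the *transfer error* of Agarwal et al. (2021). Agarwal et al. (2020) showed that exploration is possible under this condition, and Zanette, Cheng and Agarwal (2021), henceforth ZCA, reduced the cost from $\epsilon^{-11}$ to $\epsilon^{-3}$ samples with COPOE.

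The proof of that result is long. Liu et al. (2023) later gave a simpler algorithm and analysis, but only for well-specified models. We know of no simpler proof that keeps the transfer error (see Appendix A). Does robustness require a long proof?

We show that it does not. We leave the algorithm unchanged and replace the three main parts of its analysis.

- **A pointwise inequality replaces the auxiliary MDP.** ZCA add an absorbing action, modify the comparator, and relate the two problems through three lemmas. We observe that the *positive part* of the value gap satisfies a Bellman inequality at every state of the original MDP.
- **One exponential moment gives the confidence bound.** ZCA apply a fast-rate regression theorem on a net of policies. They then control how policies, values, labels and minimizers vary off the net, and pass to the empirical covariance with a second net. We write down one explicit function whose exponential moment is at most one. By first-order optimality, it dominates the critic's error directly in the empirical norm.
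- **The doubling rule bounds the bonuses.** Between two updates, the squared elliptical norms of the sampled features sum to at most 2. Counting the updates therefore also bounds the total bonus.

**Theorem 1 (Informal).** *For $\epsilon\le1$, with high probability COPOE uses $\widetilde O(d^3/((1-\gamma)^{11}\epsilon^3))$ samples and returns a policy that is $\epsilon$-optimal up to the transfer error term of ZCA. That term vanishes on linear MDPs.*

Theorem 2 is the precise statement. The appendices prove every lemma in full.

## 2 Preliminaries

The MDP $(\mathcal S,\mathcal A,p,r,\gamma)$ has a start state $s_0$, a possibly infinite state space, a finite number $A\ge2$ of actions, and rewards in $[0,1]$. Put $H=1/(1-\gamma)$. The learner knows features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$. No relation between $\phi$ and the MDP is assumed. All functions and tie-breaking rules are measurable.

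We write $V^\pi(\cdot\,;f)$ and $Q^\pi(\cdot\,;f)$ for the values of $\pi$ under a reward $f$, and omit $f$ when $f=r$. The normalized discounted occupancy from $s_0$ is $d^\pi$, so that $V^\pi(s_0;f)=H\,\mathbb E_{d^\pi}f$. We abbreviate $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. A mixture of policies draws its component once per trajectory. The symbol $\widetilde O$ hides powers of logarithms of $d,H,A,1/\epsilon,1/\delta$.

A *geometric length* $h$ has $\Pr(h=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. The learner samples from $d^\pi$ by running $\pi$ from $s_0$ and keeping the $h$-th state-action pair.

Our tail bounds come from Markov's inequality and the following consequence of $e^z\le1+z+z^2$:

$$
\mathbb E\,e^{Z}\le\exp(\mathbb EZ+\mathbb EZ^2)\qquad\text{if }|Z|\le1. \tag{1}
$$

## 3 Algorithm

We recall COPOE. Its parameters are $N,K,\eta,\lambda,\kappa,W,\beta$. Let $\mathcal B=\{w\in\mathbb R^d:\|w\|_2\le W\}$.

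### 3.1 Outer loop

Let $\pi^0$ be the uniform policy. Round $n=1,\dots,N$ begins with the policy cover and the empirical covariance

$$
\rho^n=\frac1n\sum_{j=0}^{n-1}d^{\pi^j},\qquad \widehat\Sigma^n=\lambda I+\sum_{j=1}^{n-1}\phi^j(\phi^j)^\top .
$$

Round $n$ is an *update round* if $n=1$, or if $\det\widehat\Sigma^n$ exceeds twice its value at the previous update round.

An update round sets the width $\omega^n(s,a)=\sqrt\beta\,\|\phi(s,a)\|_{(\widehat\Sigma^n)^{-1}}$ and calls a state $s$ *known* if $\omega^n(s,a)<1$ for all $a$. It defines the bonus

$$
b^n(s,a)=2\omega^n(s,a)\,\mathbf 1\{s\text{ known}\}+3H\,\mathbf 1\{\omega^n(s,a)\ge1\}\in[0,3H] \tag{2}
$$

and obtains $\pi^n$ from the inner loop. Any other round copies $\omega^n,b^n,\pi^n$ from the preceding round. Every round ends by drawing $(s,a)\sim d^{\pi^n}$ and setting $\phi^n=\phi(s,a)$.

### 3.2 Inner loop

We drop the superscript $n$ from $b$ and $\omega$. The policy $\pi_0$ is uniform on $\mathcal A$ at known states, and uniform on $\{a:\omega(s,a)\ge1\}$ at other states. Iteration $k=0,\dots,K-1$ has three steps.

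**Data.** If $k=0$ or $k-\underline k>\kappa$, set $\underline k=k$ and replace the dataset by $n$ independent rollouts. A rollout draws $(s_1,a_1)\sim\rho^n$ and an independent geometric length $h$, then follows $\pi_{\underline k}$ up to $(s_h,a_h)$.

**Critic.** For each rollout define

$$
x=\phi(s_1,a_1),\qquad G=H\,(r+b)(s_h,a_h),\qquad \Lambda(\pi)=\prod_{\tau=2}^{h}\frac{\pi(a_\tau|s_\tau)}{\pi_{\underline k}(a_\tau|s_\tau)},
$$

and the label $y=\Lambda(\pi_k)G-b(s_1,a_1)$. Compute

$$
\widehat w_k\in\arg\min_{w\in\mathcal B}\sum_{i=1}^n(x_i^\top w-y_i)^2,
$$

and set $\widehat Q_k=\phi^\top\widehat w_k+b/2$ at known states.

**Actor.** At known states set $\pi_{k+1}(a|s)\propto\pi_k(a|s)e^{\eta\widehat Q_k(s,a)}$. Elsewhere leave the policy unchanged.

The inner loop returns the uniform mixture $\pi^n$ of $\pi_0,\dots,\pi_{K-1}$. The final output $\pi^{\rm out}$ is the uniform mixture of $\pi^1,\dots,\pi^N$, which is the policy whose value ZCA bound.

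*Remark.* The pseudocode of ZCA prints the offset $b(s_1,a_1)$ with the opposite sign. We subtract it, as their text and their definition of transfer error do. Their appendix uses the label $\Lambda(\pi_k)H(r+b\mathbf 1\{h\ge2\})(s_h,a_h)$, which has the same conditional mean. Our proof covers that label too, since its truncation also satisfies (9) below.

## 4 Main Result

**Definition 1 (Transfer error).** Let $\mathcal L(w,\nu,f)=\frac12\mathbb E_\nu(\phi^\top w-f)^2$, and fix a stationary comparator $\tilde\pi$. For iteration $k$ of an update round $n$, put $Q_k=Q^{\pi_k}(\cdot\,;r+b^n)$ and

$$
w_k^\star\in\arg\min_{w\in\mathcal B}\mathcal L(w,\rho^n,Q_k-b^n),\qquad
\mathcal E^n_k=\mathcal L\big(w_k^\star,\;d^{\tilde\pi}\circ\mathrm{Unif}(\mathcal A),\;Q_k-b^n\big).
$$

In the second loss, the state is drawn from $d^{\tilde\pi}$ and the action uniformly. Other rounds run no regression and inherit $\mathcal E^n_k$ together with $\pi^n$. Finally,

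$$
\sqrt{\mathcal E}=\frac1{NK}\sum_{n=1}^N\sum_{k=0}^{K-1}\sqrt{\mathcal E^n_k}.
$$

This is the definition of ZCA. The inheritance is implicit in their proof, which always compares $\widehat w_k$ with the minimizer under the cover that generated its data.

**Theorem 2 (Sample complexity of COPOE).** *Let $\delta\in(0,1)$, $\epsilon\in(0,H]$, $W\ge4H^2$ and $\lambda\ge1$. Write $\ell=\ln(9N^2K/\delta)$ and $T=\lceil H\ell\rceil$. Set*

$$
K=\Big\lceil\frac{100H^2W^2\ln A}{\epsilon^2}\Big\rceil,\quad
\eta=\frac{\sqrt{\ln A}}{W\sqrt K},\quad
\kappa=\frac1{5\eta WT},\quad
\beta=W^2(4\lambda+220\,d\ell),
$$

*and let $N$ be any integer with*

$$
N\ge288(1+\epsilon)H^2\beta d\ell/\epsilon^2 . \tag{3}
$$

*With probability at least $1-\delta$, COPOE uses at most $13\,d\ell NT^2\sqrt{K\ln A}$ samples and, for every comparator $\tilde\pi$ and every choice of the minimizers $w_k^\star$,*

$$
(V^{\tilde\pi}-V^{\pi^{\rm out}})(s_0)\le\epsilon+\frac{2\sqrt{A\mathcal E}}{1-\gamma}.
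$$

*If $W=\widetilde O(H^2)$ and $\lambda=\widetilde O(d)$, the least admissible $N$ is $\widetilde O((1+\epsilon)d^2H^6/\epsilon^2)$, and the number of samples is then*

$$
\widetilde O\Big(\frac{(1+\epsilon)\,d^3}{(1-\gamma)^{11}\epsilon^3}\Big).
$$

**Comparison with the theorem of ZCA.** Take $\tilde\pi=\pi^\star$. ZCA claim suboptimality $\epsilon+2\sqrt{2A\mathcal E}/(1-\gamma)$ with $\widetilde O(d^3H^{13}/\epsilon^3)$ samples. Theorem 2 implies both bounds, because $1+\epsilon\le2H$ and the case $\epsilon>H$ is trivial. All our parameters lie within the orders that they state. Their choices $W=6H^2+4H$ and $\lambda=\widetilde O(d)$ are allowed, as is their larger $N$.

**Linear MDPs.** Consider a linear MDP (Jin et al., 2020), normalized so that $r+\gamma\,\mathbb E_{s'\sim p}f(s')$ equals $\phi^\top w$ for some $w\in\mathcal B$ whenever $0\le f\le4H^2$. The function $Q_k-b$ has this form. Choosing its coefficient vector as $w_k^\star$ gives $\mathcal E=0$.

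## 5 Technical Analysis

Section 5.1 states the four lemmas, and Section 5.2 deduces Theorem 2.

### 5.1 Regret decomposition

The first lemma is deterministic.

**Lemma 1 (Performance of one round; Appendix B).** *Fix an update round $n$ and a number $R\ge0$. Suppose that for every known state $s$ and every action $a$,*

$$
\frac1K\sum_{k}\big[\widehat Q_k(s,a)-\widehat Q_k(s,\pi_k)\big]\le R, \tag{4}
$$

$$
|\phi(s,a)^\top(\widehat w_k-w_k^\star)|\le\omega^n(s,a)\quad\text{for all }k. \tag{5}
$$

*Then*

$$
(1-\gamma)(V^{\tilde\pi}-V^{\pi^n})(s_0)\le
\underbrace{R}_{\text{solver}}
+\underbrace{\frac2K\sum_k\sqrt{A\mathcal E^n_k}}_{\text{approximation}}
+\underbrace{\mathbb E_{d^{\pi^n}}b^n}_{\text{bonus}}. \tag{6}
$$

The other three lemmas supply (4), supply (5), and bound the last term of (6). They use the parameters of Theorem 2.

#### 5.1.1 Solver error

**Lemma 2 (Exponential weights; Appendix C).** *Inequality (4) always holds with $R=\epsilon/(2H)$.*

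#### 5.1.2 Statistical error

There are three difficulties here. The regression is misspecified, $\pi_k$ depends on the data used to evaluate it, and $\widehat\Sigma^n$ comes from a different sample. One exponential moment handles all three.

**Lemma 3 (Confidence; Appendix D).** *With probability at least $1-2\delta/3$, every geometric length drawn is at most $T$, and*

$$
\|\widehat w_k-w_k^\star\|^2_{\widehat\Sigma^n}\le\beta
$$

*for all update rounds $n$, all $k$ and all choices of $w_k^\star$.*

By Cauchy–Schwarz, this gives (5).

#### 5.1.3 Total bonus

**Lemma 4 (Updates and widths; Appendix E).** *There are at most $d\ell$ update rounds. With probability at least $1-\delta/3$,*

$$
\sum_{n=1}^N\mathbb E_{d^{\pi^n}}(\omega^n)^2\le8\beta d\ell .
$$

### 5.2 Sample complexity (proof of Theorem 2)

Work on the events of Lemmas 3 and 4, which hold together with probability at least $1-\delta$. Then (6) holds with $R=\epsilon/(2H)$ in every update round. It also holds in the other rounds, since they copy all its terms. Averaging over $n$ gives

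$$
(V^{\tilde\pi}-V^{\pi^{\rm out}})(s_0)\le\frac\epsilon2+2H\sqrt{A\mathcal E}+\frac HN\sum_n\mathbb E_{d^{\pi^n}}b^n .
$$

By (2), $b^n\le2\omega^n+3H(\omega^n)^2$. Put $\zeta=8H^2\beta d\ell/N$, so that $\zeta\le\epsilon^2/(36(1+\epsilon))$ by (3). Lemma 4 and Jensen's inequality bound the last term by

$$
2\sqrt\zeta+3\zeta\le\frac\epsilon3+\frac\epsilon{12}<\frac\epsilon2 .
$$

This proves the performance bound.

Each of the at most $d\ell$ inner loops collects at most $1+K/\kappa=1+5T\sqrt{K\ln A}$ datasets. A dataset contains at most $N$ rollouts, each costing at most $2T$ samples. The vectors $\phi^n$ cost at most $NT$ further samples. The total is at most

$$
NT+2d\ell NT\big(1+5T\sqrt{K\ln A}\big)\le13\,d\ell NT^2\sqrt{K\ln A}.
$$

The right side of (3) is polylogarithmic in $N$, so admissible $N$ exist. When $W=\widetilde O(H^2)$ and $\lambda=\widetilde O(d)$, the stated orders follow from $\beta=\widetilde O(dH^4)$, $T=\widetilde O(H)$ and $\sqrt{K\ln A}=\widetilde O(H^3/\epsilon)$. ∎

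## 6 Discussion

Most of the saving comes from Lemma 3. Data reuse still calls for a bound that is uniform over policies, and our volume argument does the job of a net. The difference is that we apply it once, to an explicit function in which both regression solutions are free variables. We therefore never need to know how a minimizer moves when the policy changes. The same function contains the empirical covariance, so no separate covariance estimate is needed and $\lambda=1$ suffices.

We claim no best known rate. In particular, this analysis does not answer the question of ZCA whether $\epsilon^{-2}$ samples suffice under transfer error alone.

## Appendix A: Additional Related Literature

**Other analyses.** The auxiliary MDP argument used by ZCA comes from Agarwal et al. (2020), and Feng et al. (2021) use it for nonlinear critics. Li et al. (2023) extend the design of COPOE to classes of bounded eluder dimension, with the added machinery of sensitivity sampling.

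For well-specified linear MDPs, Liu et al. (2023) obtain $\widetilde O(d^2/\epsilon^3)$, ignoring the horizon. Sherman et al. (2024), Cassel and Rosenberg (2024) and Lin et al. (2026) reach the rate $\epsilon^{-2}$ in that setting. These four works fit their critics by Bellman backups, and their results do not imply a transfer error guarantee.

**Ideas we borrow.**

- From ZCA we take the algorithm, the one-sided inequality (7), the bound on importance weights, and the $d$-dimensional description of the policies that share a dataset.
- Lemma 1 is a one-sided relative of the performance difference lemma (Kakade and Langford, 2002). It uses optimism at unknown states as R-max does (Brafman and Tennenholtz, 2002).
- Lemma 2 is the standard analysis of Freund and Schapire (1997), applied state by state as in Even-Dar et al. (2009).
- In Lemma 3, absorbing variance into a negative quadratic term is classical for the squared loss (Lee et al., 1998; Liang et al., 2015). Averaging an exponential moment over a parameter is the method of mixtures (de la Peña et al., 2004). Shrinking a convex set towards a point is the device of Blum and Kalai (1999) and Hazan et al. (2007).
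- The count of updates in Lemma 4 is that of Abbasi-Yadkori et al. (2011). Bounding the indicator bonus by the squared width, which saves the factor $H^2$, follows Agarwal et al. (2020).

## Appendix B: Main Analysis (Proof of Lemma 1)

Let $V_k=V^{\pi_k}(\cdot\,;r+b)$, and let $P$ be the state transition operator of $\tilde\pi$. Define

$$
e_k=Q_k-b-\phi^\top w_k^\star,\qquad \Delta=V^{\tilde\pi}-\frac1K\sum_kV_k .
$$

**Unknown states.** Here every $\pi_k$ immediately collects the bonus $3H$, while $V^{\tilde\pi}\le H$. Hence $\Delta(s)\le0$.

**Known states.** Here $b=2\omega$, so $\widehat Q_k+e_k=Q_k-\omega+\phi^\top(\widehat w_k-w_k^\star)$. By (5),

$$
Q_k-b\;\le\;\widehat Q_k+e_k\;\le\;Q_k . \tag{7}
$$

The Bellman equations give $(I-\gamma P)V^{\tilde\pi}(s)=r(s,\tilde\pi)$ and $(Q_k-b)(s,\tilde\pi)=r(s,\tilde\pi)+\gamma PV_k(s)$. Averaging the left half of (7) under $\tilde\pi$ and the right half under $\pi_k$, we get

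$$
\begin{aligned}
(I-\gamma P)(V^{\tilde\pi}-V_k)(s)&=(Q_k-b)(s,\tilde\pi)-Q_k(s,\pi_k)\\
&\le\big[\widehat Q_k(s,\tilde\pi)-\widehat Q_k(s,\pi_k)\big]+\big[e_k(s,\tilde\pi)-e_k(s,\pi_k)\big].
\end{aligned}
$$

Two probability vectors are at Euclidean distance at most $\sqrt2$, so the last bracket is at most $\sqrt2\,\|e_k(s,\cdot)\|_2$. Averaging over $k$ and using (4),

$$
\Delta(s)\le\psi(s)+\gamma P\Delta(s),\qquad\text{where }\ \psi(s)=R+\frac{\sqrt2}K\sum_k\|e_k(s,\cdot)\|_2\ge0 .
$$

**All states.** Let $\Delta_+=\max(\Delta,0)$. Since $\psi+\gamma P\Delta_+$ is nonnegative, the two cases give

$$
\Delta_+\le\psi+\gamma P\Delta_+\quad\text{on all of }\mathcal S. \tag{8}
$$

As $\Delta_+$ is bounded, iterating (8) yields $\Delta(s_0)\le H\,\mathbb E_{s\sim d^{\tilde\pi}}\psi(s)$. Jensen's inequality gives $\mathbb E_{s\sim d^{\tilde\pi}}\|e_k(s,\cdot)\|_2\le\sqrt{2A\mathcal E_k^n}$. Finally,

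$$
\Delta(s_0)=(V^{\tilde\pi}-V^{\pi^n})(s_0)-H\,\mathbb E_{d^{\pi^n}}b,
$$

and (6) follows. ∎

## Appendix C: Solver Guarantee (Proof of Lemma 2)

At a known state, $|\widehat Q_k|\le W+1\le2W$. Also $2\eta W\le1$, because $K\ge1600\ln A$. By (1), the normalizer in the $k$-th actor step is at most $\exp(\eta\widehat Q_k(s,\pi_k)+4\eta^2W^2)$. Therefore

$$
1\ge\pi_K(a|s)\ge\frac1A\exp\Big(\eta\sum_k\big[\widehat Q_k(s,a)-\widehat Q_k(s,\pi_k)\big]-4K\eta^2W^2\Big).
$$

Since $K\eta^2W^2=\ln A$, the left side of (4) is at most $5\ln A/(\eta K)=5W\sqrt{(\ln A)/K}\le\epsilon/(2H)$. ∎

## Appendix D: Regression with Reused Data (Proof of Lemma 3)

The algorithm draws at most $N+2N^2K\le3N^2K$ geometric lengths. Each exceeds $T$ with probability $\gamma^T\le e^{-\ell}=\delta/(9N^2K)$. So all are at most $T$, except with probability $\delta/3$. We do not condition on this event, and use it only in Step 4.

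Fix $n$ and $k$. The index $\underline k$ is a deterministic function of $k$, and $t=k-\underline k\le\kappa$. Let $U$ be the event that $n$ is an update round. All objects below are defined on $U$.

Let $\mathcal F$ be the history just before the dataset of iteration $\underline k$ is drawn (off $U$, the history at the start of round $n$). It determines $U$, $\rho^n$, $b$, $\pi_{\underline k}$ and $\phi^1,\dots,\phi^{n-1}$. Given $\mathcal F$, the $n$ rollouts are i.i.d.

**Step 1: the labels.** For $v\in\mathcal B$ define

$$
\pi_v(a|s)\propto\pi_{\underline k}(a|s)\exp\big(\eta t\,[\phi(s,a)^\top v+\omega(s,a)]\big)
$$

at known states, and $\pi_v=\pi_{\underline k}$ elsewhere. Then $\pi_k=\pi_{\bar v}$, where $\bar v\in\mathcal B$ is the average of $\widehat w_{\underline k},\dots,\widehat w_{k-1}$, or $0$ if $t=0$. Give each rollout the truncated label

$$
y_v=\Lambda(\pi_v)\,G\,\mathbf 1\{h\le T\}-b(s_1,a_1).
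$$

We claim that for all $v,v'\in\mathcal B$,

$$
\begin{gathered}
-W\le y_v\le2W,\qquad|y_v-y_{v'}|\le\|v-v'\|_2,\\
\big|\,\mathbb E[y_v\mid\mathcal F,s_1,a_1]-Q^{\pi_v}(s_1,a_1;r+b)+b(s_1,a_1)\,\big|\le\gamma^TW .
\end{gathered} \tag{9}
$$

First note that $b$ and $G$ lie in $[0,W]$, since $H(1+3H)\le W$. The exponent defining $\pi_v$ varies over actions by at most $3\eta\kappa W=3/(5T)$. Thus $\Lambda(\pi_v)\le e^{3/5}<2$ when $h\le T$, which gives the first claim.

Next, $\nabla_v\ln\pi_v(a|s)=\eta t\,[\phi(s,a)-\phi(s,\pi_v)]$ at known states, and this has norm at most $2/(5WT)$. So $\|\nabla_v\Lambda(\pi_v)\|_2\le4/(5W)$ when $h\le T$, which gives the second claim.

Finally, by a change of measure, the conditional mean of $\Lambda(\pi_v)G\mathbf 1\{h\le T\}$ is the sum of the first $T$ terms of the series defining $Q^{\pi_v}(s_1,a_1;r+b)$. The remaining terms total at most $\gamma^TW$, which gives the third claim.

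**Step 2: one exponential moment.** Let $g_i(w,v)=(x_i^\top w-y_{v,i})\,x_i$ be the gradient of half the squared loss on rollout $i$. For fixed $(w,v)$, let $\bar g(w,v)=\mathbb E[g_i(w,v)\mid\mathcal F]$. For $\theta=(w,w',v)\in\mathcal B^3$, put $u=w-w'$ and

$$
F(\theta)=\frac14\sum_{j=1}^{n-1}(u^\top\phi^j)^2+\sum_{i=1}^nu^\top\big[\bar g(w',v)-g_i(w,v)\big]. \tag{10}
$$

With $\alpha=1/(18W^2)$, we show that for each fixed $\theta$,

$$
\mathbb E\big[\mathbf 1_U\,e^{\alpha F(\theta)}\big]\le1 . \tag{11}
$$

Let $q_j=\mathbb E_{d^{\pi^j}}(u^\top\phi)^2$ and $q=\mathbb E_{\rho^n}(u^\top\phi)^2$, so that $nq=\sum_{j=0}^{n-1}q_j$. By (9), the variable $Z=-\alpha u^\top g_i(w,v)$ satisfies $|Z|\le3\alpha W|u^\top x_i|\le1$. Its conditional moments satisfy

$$
\mathbb E[Z\mid\mathcal F]=-\alpha u^\top\bar g(w',v)-\alpha q,\qquad\mathbb E[Z^2\mid\mathcal F]\le9\alpha^2W^2q=\frac{\alpha q}2 .
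$$

By (1), each term of the second sum in (10) contributes a factor of at most $e^{-\alpha q/2}$ to $\mathbb E[e^{\alpha F(\theta)}\mid\mathcal F]$. Writing $Z_j=\frac\alpha4(u^\top\phi^j)^2\in[0,1]$, we obtain

$$
\mathbb E\big[\mathbf 1_Ue^{\alpha F(\theta)}\big]\le\mathbb E\prod_{j=1}^{n-1}e^{Z_j-\alpha q_j/2}.
$$

Given the history before $\phi^j$ is drawn, $Z_j$ has mean $\alpha q_j/4$, and $Z_j^2\le Z_j$. By (1), the $j$-th factor has conditional mean at most 1. This proves (11).

**Step 3: all $\theta$ at once.** Move each of $w,w',v$ by at most $\xi$ within $\mathcal B$. For $\|x\|_2\le1$, the factor $u^\top x$ has size at most $2W$ and changes by at most $2\xi$. By (9), the residuals $x^\top w-y_v$ and $x^\top w'-y_v$ have size at most $3W$ and change by at most $2\xi$. Hence $F$ changes by at most $n(2+10+10)W\xi=22nW\xi$.

For any $\theta$, the set $(1-\frac1N)\theta+\frac1N\mathcal B^3$ lies in $\mathcal B^3$ and fills a fraction $N^{-3d}$ of its volume. Taking $\xi=2W/N$ shows that $\alpha F\ge\alpha F(\theta)-3$ on this set. So the uniform average $J$ of $e^{\alpha F}$ over $\mathcal B^3$ satisfies

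$$
J\ge N^{-3d}e^{\alpha F(\theta)-3}\qquad\text{for every }\theta\in\mathcal B^3 .
$$

By (11), Fubini's theorem and Markov's inequality, $\mathbf 1_UJ\le3NK/\delta$ except with probability $\delta/(3NK)$. Outside this exception, on $U$,

$$
\sup_\theta\alpha F(\theta)\le3+3d\ln N+\ln\frac{3NK}\delta\le3d\ell . \tag{12}
$$

The last step uses $\ell\ge9$ and $\ln N\le\ell/2$. A union bound gives (12) for all update rounds $n$ and all $k$, except with probability $\delta/3$.

**Step 4: substitute the minimizers.** Suppose that (12) holds and all lengths are at most $T$. Take $\theta=(\widehat w_k,w_k^\star,\bar v)$, so that $u=\widehat w_k-w_k^\star$. The $y_{\bar v,i}$ are now exactly the labels used by the algorithm. First-order optimality of the two minimizers over the convex set $\mathcal B$ gives

$$
\sum_iu^\top g_i(\widehat w_k,\bar v)\le0,\qquad u^\top\nabla_w\mathcal L(w_k^\star,\rho^n,Q_k-b)\ge0 .
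$$

The last claim of (9) holds for every $v$, so $\bar g(w_k^\star,\bar v)$ is within distance $\gamma^TW$ of this gradient of $\mathcal L$. The second sum in (10) is therefore at least $-2N\gamma^TW^2\ge-W^2$. Since $F(\theta)\le54W^2d\ell$ by (12),

$$
\|u\|^2_{\widehat\Sigma^n}=\lambda\|u\|_2^2+\sum_{j=1}^{n-1}(u^\top\phi^j)^2\le4\lambda W^2+4(54\,d\ell+1)W^2\le\beta .\qquad∎
$$

## Appendix E: Sum of the Bonuses (Proof of Lemma 4)

Let $S$ be the number of update rounds. Since $\widehat\Sigma^1=\lambda I$ and $\widehat\Sigma^N\preceq\lambda NI$, the doubling rule gives $2^{S-1}\le N^d$. Hence $S\le1+d\log_2N\le d\ell$.

Consider an update round $m$, and let $m'\le N$ be the last round that uses its bonus. For $m\le n\le m'$, put $z_n=\|\phi^n\|^2_{(\widehat\Sigma^m)^{-1}}$. This lies in $[0,1]$ because $\lambda\ge1$. The matrix

$$
M=(\widehat\Sigma^m)^{-1/2}(\widehat\Sigma^{m'}-\widehat\Sigma^m)(\widehat\Sigma^m)^{-1/2}
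$$

is positive semidefinite, and no round in $(m,m']$ triggers an update. So

$$
1+\sum_{n=m}^{m'-1}z_n=1+\operatorname{tr}M\le\det(I+M)=\frac{\det\widehat\Sigma^{m'}}{\det\widehat\Sigma^m}\le2 .
$$

Adding $z_{m'}\le1$ gives $\sum_{n=m}^{m'}z_n\le2$. Summing over update rounds, $\sum_{n=1}^Nz_n\le2d\ell$.

Given the history before $\phi^n$ is drawn, $z_n$ has mean $\mu_n=\mathbb E_{d^{\pi^n}}(\omega^n)^2/\beta$. By (1) with $Z=-z_n/2$, the factor $e^{\mu_n/4-z_n/2}$ has conditional mean at most 1. Apply Markov's inequality to the product of these factors. With probability at least $1-\delta/3$,

$$
\sum_{n=1}^N\mu_n\le2\sum_{n=1}^Nz_n+4\ln\frac3\delta\le8d\ell .\qquad∎
$$
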